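\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sw}{\mathrm{sw}}
\newcommand{\Miss}{\mathrm{Miss}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Detecting Unseen Sources under Switching:\\ An Optimal-Exponent Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A jailbreak monitor should raise an alarm when a new attack source appears, and stay silent when the attacker only moves among known sources. \citet{qian} proved that a finite-window conformal detector misses a new source with exponentially small probability. Their theorem needs a positive evidence margin, and their false-alarm bound excludes windows that contain a switch. This paper determines the best possible miss exponent when false alarms must be controlled in every window with up to $s$ switches. We construct a distribution-free detector, Switch-$s$, that attains this exponent for every unseen source, at every switching rate and every false-alarm exponent, on general sample spaces. Except possibly at one boundary value of the false-alarm exponent, no test does better, even if it knows all the distributions. We also find the cost of switching. At a fixed false-alarm level, a small switching rate $\rho$ lowers the exponent by $\kappa\rho\log(1/\rho)$ to leading order, with $\kappa$ in closed form.
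\end{abstract}

\section{INTRODUCTION}

Jailbreak attacks on deployed language models change over time \citep{piet}, so a defender needs to know whether the current attack is one it has seen before. \citet{qian} cast this as a hypothesis test. There are $K$ known sources $P_1,\dots,P_K$, and source $k$ is available through $n_k$ calibration observations. An alarm is wanted when the recent observations follow some $Q\notin\{P_1,\dots,P_K\}$. A switch between known sources belongs to the null.

Their detector, Persist-$L$, computes a conformal $p$-value $p_k$ against each source. It averages $Z_k=-\log p_k$ over $W$ observations, and alarms when all $K$ averages stay above a threshold $\tau$ for $L$ steps. Their main result (Theorem~4.6) is conditional on the offline data. It states that if every margin $\Delta_k=\E_QZ_k-\tau$ is positive, then
\begin{equation}\label{eq:old}
\Prob_Q\{\text{no alarm}\}\le L\sum_{k=1}^K\exp\bigl(-2W\Delta_k^2/b_k^2\bigr),\qquad b_k=\log(n_k+1).
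\end{equation}

However, this guarantee has three gaps. First, the margin condition excludes sources that are easy to detect, such as a tight cluster inside a known source. Second, the exponent can tend to zero as calibration data are added, and no converse says what it should be. Third, the accompanying false-alarm bound (their Theorem~4.3) requires all observations in a decision to come from one source. In their stress test, 61\% of the streams that switch among known sources every five steps trigger an alarm. We therefore ask:
\begin{center}
\emph{If switches among known sources must not cause alarms, how fast can the miss probability decay with the window length, and can one detector achieve this for all sources?}
\end{center}
The difficulty is that the null contains exponentially many switching patterns and is not invariant under permutations of the window. An attacker can randomize the switching times, so that a combination of known sources resembles $Q$ more than any single one does. Thus, the nearest known source no longer determines the answer.

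The paper makes three contributions:
\begin{itemize}
\item \textbf{Detector.} Switch-$s$ controls false alarms in finite samples under every pattern of at most $s$ switches. It also retains the bound \eqref{eq:old} at $s=0$, without the factor $L$ and at no more than twice the certified false-alarm level (Theorem~\ref{thm:finite}).
\item \textbf{Optimal power.} We replace the exponent in \eqref{eq:old} by the optimal one, with no margin condition and with a matching converse (Theorem~\ref{thm:main}). The same detector is optimal when the miss probability is averaged over the calibration data (Theorem~\ref{thm:avg}).
\item \textbf{Price of switching.} We give the exponent in closed form for rare and for frequent switching (Proposition~\ref{prop:structure}), and its sharp behavior at small positive rates (Theorem~\ref{thm:price}).
\end{itemize}

\section{Related Work}

The two extremes of our problem are classical. For a single i.i.d.\ null, the optimal tradeoff of exponents is due to \citet{hoeffding}. \citet{tusnady} and \citet{zeitouni} treat general alphabets. When the null is known only through samples, the optimal exponent is due to \citet{gutman} on finite alphabets and to \citet{zhu} on locally compact Polish spaces at a fixed level. \citet{harsha} give a recent refinement. At the other extreme, unrestricted switching gives an arbitrarily varying source, whose exponent is that of the convex hull \citep{fu,brandao}. The composite Chernoff--Stein lemma of \citet{lami} assumes type stability and closure under tensor powers, which a switching-limited null does not jointly satisfy in general. On the sequential side, \citet{saha} treat a switch as a change to be detected. \citet{wu} allows a bounded number of switches of the best predictor in an audit, and finds minimax delays up to constant factors. To our knowledge, the optimal exponent under a limit on the number of switches has not been determined, even for known distributions.

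Several of our tools are borrowed. We use block statistics as in \citet{ziv}, mixtures of e-values \citep{ramdas}, and the device of conditioning on an error event from \citet{csiszar}. The length at which a short run can hide among many positions is familiar from frame synchronization \citep{chandar}; see also \citet{wang}. Terms of order $\rho\log(1/\rho)$ appear in the entropy rate of a given hidden Markov chain with rare transitions \citep{peres}. Here the hidden process has to be optimized.

\section{Method}

This section states the testing problem, defines evidence on blocks of observations, and combines that evidence over all switching patterns. We write $\mu f=\int f\,d\mu$ and $[K]=\{1,\dots,K\}$, and we assume $K\ge2$.

\subsection{Problem formulation}

\textbf{Data.} Observations lie in a space $\mathcal X$ with nested finite partitions $\cA_1,\cA_2,\dots$ that generate its $\sigma$-field. For example, $\mathcal X$ can be a Euclidean representation space or the space of score vectors. As in \citet{qian}, the scores $S_k$ are fitted in advance and held fixed. The offline data $\cO$ consist of $n_k$ i.i.d.\ draws from each $P_k$, with empirical distribution $\widehat P_k$. The window $X=(X_1,\dots,X_W)$ holds the latest $W$ observations and is independent of $\cO$.

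\textbf{Schedules.} A \emph{schedule} is a sequence $u\in[K]^m$ of source labels. Let $P_u=P_{u_1}\otimes\dots\otimes P_{u_m}$ and $\sw(u)=\#\{t:u_{t+1}\ne u_t\}$. Under the null, $X\sim P_u$ for some $u$ in
\[
\cU=\{u\in[K]^W:\sw(u)\le s\},\qquad |\cU|=K\sum_{i=0}^{s}\binom{W-1}{i}(K-1)^i .
\]
Under the alternative, $X\sim Q^W$. Even a stream with very long segments needs $s\ge1$, since some windows straddle a change point.

\textbf{Validity and power.} A detector is an alarm probability $\phi(\cO,X)\in[0,1]$. Given $\alpha,\beta\in(0,1)$, it is \emph{valid} if, for all $P_1,\dots,P_K$,
\begin{equation}\label{eq:valid}
\Prob\Bigl\{\max_{u\in\cU}P_u\phi(\cO,\cdot)\le\alpha\Bigr\}\ge1-\beta .
\end{equation}
Its miss probability is $\Miss(\cO)=Q^W(1-\phi(\cO,\cdot))$. By a union bound, a level $\alpha=e^{-rW}$ protects a stream of exponentially many decisions.

\subsection{Block-wise evidence}

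A \emph{witness} of order $m$ and resolution $j$ is a rational-valued function $f(u,x)$ on $[K]^m\times\mathcal X^m$ that depends on each $x_t$ only through its cell in $\cA_j$. There are countably many witnesses. Fix a list $f_1,f_2,\dots$ of all of them, with orders $m_i$ and resolutions $j_i$. We normalize each witness by the calibration data:
\[
g_i(u,x)=f_i(u,x)-\log\Bigl\{\widehat P_ue^{f_i(u,\cdot)}+e^{\|f_i\|_\infty}\sum_{t=1}^{m_i}\epsilon_{u_t,j_i}\Bigr\},
\qquad
\epsilon_{k,j}^2=\frac{|\cA_j|\log2+\log(2^{j+1}K/\beta)}{2n_k}.
\]

We add one entry of order $m_0=1$ that carries the conformal evidence of \citet{qian}. Their $p$-value is $p_k(x)=(1+n_k\widehat P_k\{S_k\ge S_k(x)\})/(n_k+1)$, so $0\le Z_k\le b_k$. Their certified bound on $P_kZ_k$ is
\[
\bar\mu_k=\int_0^{b_k}\min\{1,e^{-z}+\varepsilon_k\}\,dz,\qquad \varepsilon_k^2=\frac{\log(2K/\beta)}{2n_k}.
\]
For any chosen $\tau$, put $a=\min_k(\tau-\bar\mu_k)_+/b_k$ and $g_0(k,x)=4a(Z_k(x)-\tau)/b_k+2a^2$.

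\subsection{Aggregation across schedules}

For entry $i$, cut the window into $\lfloor W/m_i\rfloor$ consecutive blocks $X^{(l)}$ of length $m_i$, and ignore the remainder. Cut each schedule in the same way, and let
\[
T_i=\min_{u\in\cU}\sum_l g_i\bigl(u^{(l)},X^{(l)}\bigr),\qquad \omega_i=\frac1{(i+1)(i+2)} .
\]
Given a list length $i_W$, \textbf{Switch-$s$} alarms if $T_i\ge\log(1/(\omega_i\alpha))$ for some $0\le i\le i_W$. That is, one entry must refute every admissible schedule. The decision forgets everything older than $W$ steps.

Each $T_i$ can be computed by dynamic programming over the last label and the number of switches used. If $i_W$ grows slowly enough, a decision takes $W^{2+o(1)}$ arithmetic operations for fixed $K$.

\section{Theoretical Results}

We begin with finite-sample guarantees. We then turn to the optimal exponent, the price of switching, and the cost of finite calibration. Appendix~\ref{app} contains all proofs.

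\subsection{False alarm control and finite-sample power}

\begin{theorem}[Finite-sample guarantees]\label{thm:finite}
For all $W$, $s\ge0$ and $n_k\ge1$, the following hold.
\begin{enumerate}
\item[(a)] Switch-$s$ is valid.
\item[(b)] For every $i\le i_W$ with $m_i=1$ and every $\theta>0$,
\[
\Miss(\cO)\le|\cU|\,(\omega_i\alpha)^{-\theta}\max_k\bigl(Qe^{-\theta g_i(k,\cdot)}\bigr)^W.
\]
\item[(c)] If $\alpha\ge2e^{-2Wa^2}$ and every $\Delta_k>0$, then
\[
\Miss(\cO)\le\sum_{u\in\cU}\exp\Bigl\{-\frac2W\Bigl(\sum_{t=1}^W\frac{\Delta_{u_t}}{b_{u_t}}\Bigr)^2\Bigr\}.
\]
\end{enumerate}
\end{theorem}

For $s=0$, part (c) is \eqref{eq:old} without the factor $L$. The level that \citet[Corollary~B.1]{qian} certify for all known sources, with a memory of $W$ observations, is at least $e^{-2Wa^2}$. Thus, their guarantee is retained up to a factor of two in $\alpha$, and it now extends to windows with switches. Part (b) needs no margin.

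\subsection{Optimal detection power}

\begin{assumption}[Growing window]\label{ass}
As $W\to\infty$, the distributions and $\beta$ are fixed, $\min_kn_k\to\infty$, and $i_W\to\infty$. Moreover,
\[
s\ge1,\qquad s/W\to\rho\in[0,1],\qquad \limsup\alpha<1,\qquad W^{-1}\log(1/\alpha)\to r\in[0,\infty).
\]
\end{assumption}

A fixed level corresponds to $r=0$. The calibration sizes may grow arbitrarily slowly.

To define the exponent, let $V$ be a law of $(U,X)\in[K]^m\times\mathcal X^m$, and let
\[
c(V)=\sum_uV_U(u)\,\KL(V_{X|u}\,\|\,P_u).
\]
For $r,\rho\ge0$, define
\begin{equation}\label{eq:E}
\Ex_m(r,\rho)=\frac1m\inf\bigl\{\KL(V_X\|Q^m):\ c(V)\le mr,\ \E_V\sw(U)\le m\rho\bigr\},
\qquad \Ex=\sup_m\Ex_m .
\end{equation}
Thus, $\Ex$ measures how closely a randomized schedule can imitate $Q$ when it may also deviate from the known sources by $r$ nats per observation. We call $r$ \emph{regular} for an exponent if $r=0$ or the exponent is left-continuous at $r$.

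\begin{theorem}[Optimal miss exponent]\label{thm:main}
Under Assumption~\ref{ass}, the following hold for all $P_1,\dots,P_K$ and $Q$.
\begin{enumerate}
\item[(i)] For every $\xi<\Ex(r,\rho)$, Switch-$s$ satisfies $\Prob\{\Miss(\cO)\le e^{-W\xi}\}\to1$.
\item[(ii)] Let $r$ be regular for $\Ex(\cdot,\rho)$, and let $\xi>\Ex(r,\rho)$. For all large $W$, every $\phi:\mathcal X^W\to[0,1]$ with $\max_{u\in\cU}P_u\phi\le\alpha$ satisfies $Q^W(1-\phi)\ge e^{-W\xi}$. The test $\phi$ may depend on $P_1,\dots,P_K$ and $Q$.
\end{enumerate}
\end{theorem}

Since $\Ex$ is convex and nonincreasing (Proposition~\ref{prop:structure}), at most one $r$ is irregular, namely the point where $\Ex(\cdot,\rho)$ becomes finite.

In outline, part (i) conditions the window on a miss. Each witness then fails against some schedule, and a minimax argument produces one law $V$ against which all witnesses fail. This law is feasible in \eqref{eq:E}. Part (ii) hides the window behind a randomized schedule and changes measure twice.

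Theorem~\ref{thm:main} shows that not knowing the sources costs nothing in the conditional exponent. It also dominates \eqref{eq:old}. Suppose $P_kZ_k<\tau<QZ_k$ for all $k$, as the two bounds of \citet{qian} require. Per observation of memory, their false-alarm and miss exponents are at most
\[
r_0=\min_k2(\tau-P_kZ_k)^2/b_k^2,\qquad \xi_0=\min_k2\Delta_k^2/b_k^2 .
\]

\begin{corollary}[Comparison with Persist-$L$]\label{cor:compare}
For every realization of $\cO$ and every such $\tau$, we have $\Ex(r_0,0)\ge\xi_0$. If $dQ/dP_k$ is bounded for some $k$, then $\xi_0=O_{\Prob}(1/\log^2n_k)$. In contrast, $\Ex(0,0)=\min_k\KL(P_k\|Q)$, which is positive for every unseen source.
\end{corollary}

\subsection{Known-to-known switching and its price}

Let $w$ range over probability vectors on $[K]$, and let $\bar P_w=\sum_kw_kP_k$. Define Hoeffding's function $h$ and the lower convex envelope $\bar h$ of $\min_kh(\cdot\,;P_k)$:
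\begin{align*}
h(r;P)&=\inf\{\KL(\nu\|Q):\KL(\nu\|P)\le r\},\\
\bar h(r)&=\inf_{w,\nu_1,\dots,\nu_K}\Bigl\{\sum_kw_k\KL(\nu_k\|Q):\sum_kw_k\KL(\nu_k\|P_k)\le r\Bigr\}.
\end{align*}
Write $\psi(x)=x\log(eK/x)$, with $\psi(0)=0$.

\begin{proposition}[Structure of the exponent]\label{prop:structure}
\leavevmode
\begin{enumerate}
\item[(a)] $\bar h(r)-\psi(\rho)\le\Ex(r,\rho)\le\bar h(r)$ for $\rho\in[0,1]$. In particular, $\Ex(r,0)=\bar h(r)$.
\item[(b)] $\Ex$ is jointly convex and nonincreasing, and $\Ex_m\le\Ex\le\Ex_m+\log(eKm)/m$.
\item[(c)] If $\rho\ge1-1/K$, then $\Ex(r,\rho)=\inf_wh(r;\bar P_w)$.
\item[(d)] If the $P_k$ are linearly independent, then $\Ex(0,\rho)=0$ if and only if $Q=\bar P_w$ for some $w$ with $1-\sum_kw_k^2\le\rho$.
\end{enumerate}
\end{proposition}

Part (a) shows that one switch and $o(W)$ switches have the same cost. That cost can be positive when $r>0$ (Section~\ref{sec:examples}). Part (b) approximates $\Ex$ by convex programs, with an error that does not depend on the distributions. Part (c) is the convex-hull exponent of \citet{fu}, which is reached already at rate $1-1/K$. The next theorem describes how the exponent leaves its nearest-source value.

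\begin{theorem}[Price of switching]\label{thm:price}
Suppose the $P_k$ are distinct and mutually absolutely continuous, and $\log(dP_j/dP_k)\in L^2(P_j)$ for all $j,k$. Suppose every $D_k=\KL(P_k\|Q)$ is finite, and label the sources so that $D_1=\min_kD_k$. If another source also attains this minimum, set $\kappa=1$. Otherwise, set
\[
\kappa=\frac12\max_{j\ne1}\Bigl(1-\frac{D_j-D_1}{\KL(P_j\|P_1)}\Bigr)_+\in\bigl[0,\tfrac12\bigr).
\]
Then, as $\rho\downarrow0$,
\[
\Ex(0,\rho)=D_1-\kappa\,\rho\log\frac1\rho+O\Bigl(\rho\sqrt{\log(1/\rho)}\Bigr).
\]
If $\kappa=0$, then $\Ex(0,\rho)=D_1$ for every $\rho$.
\end{theorem}

Theorem~\ref{thm:price} gives a dichotomy. Either switching is free at every rate, or the exponent drops with infinite slope at $\rho=0$. When the nearest source is unique and $\kappa>0$, an asymptotically optimal attacker stays at $P_1$ and makes excursions to one other source $P_j$ at random times. Each excursion has length about $\log(1/\rho)/\KL(P_j\|P_1)$, which is the threshold at which it can be located.

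\subsection{The cost of finite calibration}

The results above are conditional on $\cO$. On average, a miss can also be caused by an unrepresentative calibration sample. Write $\Ex(r,\rho;R)$ for \eqref{eq:E} with known sources $R=(R_1,\dots,R_K)$ in place of $P_1,\dots,P_K$.

\begin{theorem}[Optimal averaged exponent]\label{thm:avg}
In addition to Assumption~\ref{ass}, let the calibration samples be independent across sources, and let $n_k/W\to\lambda_k\in(0,\infty)$. Define
\[
\Ex^\lambda(r,\rho)=\inf_R\Bigl\{\sum_k\lambda_k\KL(R_k\|P_k)+\Ex(r,\rho;R)\Bigr\}.
\]
Then Switch-$s$ satisfies $\liminf-W^{-1}\log\E\,\Miss(\cO)\ge\Ex^\lambda(r,\rho)$. If $r$ is regular for $\Ex^\lambda(\cdot,\rho)$, then every sequence of valid detectors satisfies $\limsup-W^{-1}\log\E\,\Miss(\cO)\le\Ex^\lambda(r,\rho)$.
\end{theorem}

By monotonicity, all but countably many $r$ are regular. At $r=\rho=0$, the exponent is the minimum over $k$ of the two-sample exponents of \citet{zhu}.

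\section{Examples}\label{sec:examples}

\paragraph{A source with no margin.}
Let $Q$ be $P_1$ conditioned on $S_1\le y$, where $0<P_1\{S_1\le y\}<1$, and suppose $Q$ is not a known source. Since $Z_1$ is nondecreasing in $S_1$, we have $QZ_1\le P_1Z_1$. Hence no threshold satisfies both theorems of \citet{qian}. However, $\Ex(0,\rho)\ge\min_k\KL(P_k\|Q)-\psi(\rho)>0$ for small $\rho$.

\paragraph{The first switch is not free.}
On $\{1,2,3\}$, take $Q=(\frac12,\frac12,0)$, $P_1=(1,0,0)$ and $P_2=(\frac14,\frac14,\frac12)$. Let $0<r<\log2$. Consider the test that alarms unless the window contains a 3 or consists only of 1s. Without switches, both of its error probabilities are at most $2^{-W}$, so its miss exponent is $\log2$. Now $h(\cdot\,;P_1)\equiv\log2$, while $h(\cdot\,;P_2)$ is infinite below $\log2$ and zero from there on. Thus, $\bar h(r)=\log2-r$. Tolerating a single switch lowers the best miss exponent by at least $r$.

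\paragraph{Gaussian sources.}
Let $P_k=N(v_k,I)$ and $Q=N(v,I)$, where $v_1$ is the unique mean nearest to $v$. Then
\[
\kappa=\max_{j\ne1}\frac{\langle v-v_1,\,v_j-v_1\rangle_+}{\|v_j-v_1\|^2}.
\]
Thus, switching is free exactly when $v$ leans toward no other known mean. As $v$ approaches a tie between two means, $\kappa$ tends to $1/2$, and at the tie it jumps to $1$.

\section{Conclusion}

This paper determines the optimal miss exponent for detecting an unseen source from a finite window when the known sources may switch. One distribution-free detector attains it, both conditionally on the calibration data and on average. Some limitations remain. For $0<\rho<1-1/K$, the exponent is in general given by a limit of convex programs rather than a closed form. The optimality is asymptotic, and we have not evaluated the detector on jailbreak data. Finally, as in \citet{qian}, the schedule does not react to the observations. The optimal exponent against an adaptive attacker is a natural next question.

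\appendix
\section*{Supplementary Materials}
\section{Proofs}\label{app}

\subsection{Preliminaries}

We write $H$ for entropy and $I$ for mutual information. We use the following standard facts; see \citet{gray} for the properties of $\KL$.

\begin{enumerate}
\item[(F1)] \emph{Block averaging.} Let $V$ be a law of $(U,X)$ of length $N\ge Jm$. Let $\bar V$ be the law of a block chosen uniformly among the first $J$ blocks of length $m$. Then
\[
J\,\KL(\bar V_X\|Q^m)\le\KL(V_X\|Q^N),\qquad Jc(\bar V)\le c(V),\qquad J\,\E_{\bar V}\sw\le\E_V\sw .
\]
Indeed, divergence from a product measure is at least the sum of the marginal divergences, and $\KL$ is jointly convex. For $c$, apply the first property given $U=u$.
\item[(F2)] \emph{Compactness.} If $\sup_n\KL(\mu_n\|\pi)<\infty$, the densities are uniformly integrable. By the Dunford--Pettis theorem, a subsequence converges setwise to a probability measure. The function $\KL(\cdot\|\pi)$ is lower semicontinuous under this convergence.
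\item[(F3)] \emph{Variational formula.} $\KL(\mu\|\pi)=\sup_f\{\mu f-\log\pi e^f\}$, where $f$ ranges over the functions that are constant on the cells of some member of a nested generating sequence of finite partitions.
\item[(F4)] \emph{Change of measure.} If $0\le\phi\le1$ and $\mu\ll\pi$, then $\mu\phi\le e^y\pi\phi+\mu\{\log(d\mu/d\pi)>y\}$.
\item[(F5)] \emph{Chain rule.} For any law $\pi$ on $\mathcal X^m$, $\sum_uV_U(u)\KL(V_{X|u}\|\pi)=\KL(V_X\|\pi)+I(U;X)$.
\item[(F6)] \emph{Minimax} \citep{sion}. Let $\mathcal V$ and $\mathcal F$ be convex subsets of topological vector spaces, with $\mathcal V$ compact. If $F$ is continuous in each argument, convex on $\mathcal V$ and concave on $\mathcal F$, then $\min_{\mathcal V}\sup_{\mathcal F}F=\sup_{\mathcal F}\min_{\mathcal V}F$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:finite}}
\begin{proof}
(a) We first show that, with probability at least $1-\beta$,
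\begin{equation}\label{eq:evalue}
P_ue^{g_i(u,\cdot)}\le1\qquad\text{for all }i\ge0\text{ and }u\in[K]^{m_i}.
\end{equation}

Apply Hoeffding's inequality to the $2^{|\cA_j|}$ unions of cells of $\cA_j$. The total variation between $P_k$ and $\widehat P_k$ on $\cA_j$ exceeds $\epsilon_{k,j}$ with probability at most $\beta/(2^{j+1}K)$. These probabilities sum to $\beta/2$. Outside these events, the total variation between $P_u$ and $\widehat P_u$ on products of cells is at most $\sum_t\epsilon_{u_t,j}$. This gives \eqref{eq:evalue} for $i\ge1$.

For $i=0$, we follow Lemma~1 of \citet{qian}, but use only one side of the DKW inequality. By \citet{massart}, a one-sided deviation of an empirical distribution function exceeds $\varepsilon$ with probability at most $e^{-2n\varepsilon^2}$, whenever this bound is at most $1/2$. Hence, with probability at least $1-\beta/2$,
\[
\widehat P_k\{S_k\ge y\}\ge P_k\{S_k\ge y\}-\varepsilon_k\qquad\text{for all }y\text{ and }k.
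\]
Then $p_k(x)+\varepsilon_k\ge P_k\{S_k\ge S_k(x)\}$, and the right side is super-uniform when $x\sim P_k$. Thus, $P_k\{Z_k>z\}\le e^{-z}+\varepsilon_k$ and $P_kZ_k\le\bar\mu_k$. Since $Z_k/b_k\in[0,1]$, Hoeffding's lemma gives
\[
\log P_ke^{g_0(k,\cdot)}\le-4a^2+(4a)^2/8+2a^2=0 .
\]

Now assume \eqref{eq:evalue}, and let $X\sim P_u$ with $u\in\cU$. The blocks are independent and $T_i\le\sum_lg_i(u^{(l)},X^{(l)})$, so $P_ue^{T_i}\le1$. Markov's inequality and $\sum_i\omega_i=1$ bound the alarm probability by $\alpha$.

(b) A miss implies $\sum_tg_i(u_t,X_t)<\log(1/(\omega_i\alpha))$ for some $u\in\cU$. Apply the Chernoff bound with parameter $\theta$ to each $u$, and sum over $\cU$.

(c) Since $\alpha<1$, we have $a>0$. A miss implies $T_0<\log(2/\alpha)\le2Wa^2$. Hence $\sum_t(Z_{u_t}(X_t)-\tau)/b_{u_t}<0$ for some $u\in\cU$. For fixed $u$, the summands are independent, lie in intervals of length one, and have means $\Delta_{u_t}/b_{u_t}$. Hoeffding's inequality and a union bound finish the proof.
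\end{proof}

\subsection{Proof of Proposition~\ref{prop:structure}}
\begin{proof}
(a) Given $(w,\nu_1,\dots,\nu_K)$ feasible for $\bar h(r)$, take $U\equiv k$ and $X\sim\nu_k^m$ with probability $w_k$. This law has no switches, and convexity of $\KL$ gives $\Ex_m\le\bar h(r)$.

Conversely, let $V$ be feasible in \eqref{eq:E}, and put $\rho_t=V\{U_{t+1}\ne U_t\}$. Fano's inequality gives $H(U_{t+1}\mid U_t)\le\psi(\rho_t)$. Since $\psi$ is concave and increasing on $[0,1]$,
\begin{equation}\label{eq:entropy}
H(U)\le\log K+m\psi(\rho).
\end{equation}
Average $V$ over blocks of length one, and let $w=\bar V_U$ and $\nu_k=\bar V_{X|k}$. By (F1), $\sum_kw_k\KL(\nu_k\|P_k)\le r$. Apply the same inequality with every $P_k$ replaced by $Q$, and then (F5). This gives
\[
m\bar h(r)\le m\sum_kw_k\KL(\nu_k\|Q)\le\KL(V_X\|Q^m)+H(U).
\]
Hence $\Ex_m\ge\bar h(r)-\psi(\rho)-(\log K)/m$. Let $m\to\infty$. The same bound shows that all $\Ex_m(r,\cdot)$ are infinite when $\bar h(r)=\infty$.

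(b) The functional $c(V)$ is the divergence between two measures that are linear in $V$, so it is convex. Thus, each $\Ex_m$ is convex and nonincreasing, and so is $\Ex$. Convexity and (a) give, for $0\le\epsilon\le1$,
\begin{equation}\label{eq:modulus}
\Ex(r,\rho)\le\Ex(r,\rho+\epsilon)+\psi(\epsilon),
\end{equation}
because the drop of a convex function over an interval of length $\epsilon$ is largest at the origin.

By (F1), $\Ex_{m'}\le\Ex_{m'm}$. Concatenating $m'$ independent blocks adds at most one switch per block, so $\Ex_{m'm}(r,\rho+1/m)\le\Ex_m(r,\rho)$. Taking the supremum over $m'$ gives $\Ex(r,\rho+1/m)\le\Ex_m(r,\rho)$. Now use \eqref{eq:modulus} with $\epsilon=1/m$.

(c) Independent copies of a one-letter law $V$ switch with probability $1-\sum_kV_U(k)^2\le1-1/K$ per step. Hence $\Ex_m\le\Ex_1$ for all $m$, and $\Ex=\Ex_1$. For a one-letter law, data processing gives $\KL(V_X\|\bar P_{V_U})\le c(V)$. Thus, $\Ex_1\ge\inf_wh(r;\bar P_w)$. Conversely, suppose $\KL(\nu\|\bar P_w)\le r$, and let
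\[
V(k,dx)=w_k\frac{dP_k}{d\bar P_w}(x)\,\nu(dx).
\]
Then $V_X=\nu$ and $c(V)=\KL(\nu\|\bar P_w)-\KL(V_U\|w)\le r$.

(d) If $Q=\bar P_w$ and $1-\sum_kw_k^2\le\rho$, then i.i.d.\ labels with law $w$ give $\Ex_m(0,\rho)=0$ for all $m$. Conversely, suppose $\Ex(0,\rho)=0$. At $r=0$, the infimum in \eqref{eq:E} is that of a lower semicontinuous function of $V_U$ on a compact set, so it is attained. Thus, for each $m$, some feasible $V_U$ satisfies $\sum_uV_U(u)P_u=Q^m$. The case $m=1$ gives $Q=\bar P_w$. The products $P_u$ are linearly independent, so $V_U=w^{\otimes m}$. Hence $(m-1)(1-\sum_kw_k^2)\le m\rho$ for all $m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}[Achievability]\label{lem:ach}
Under Assumption~\ref{ass}, let $\cO_W$ be deterministic calibration samples along a sequence $W\to\infty$. Suppose there are probability measures $R_k$ such that $\widehat P_k(A)\to R_k(A)$ for every $k$ and every cell $A$ of every $\cA_j$. Then Switch-$s$ satisfies
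\[
\liminf-W^{-1}\log\Miss(\cO_W)\ge\Ex(r,\rho;R).
\]
\end{lemma}

\begin{proof}
Pass to a subsequence that attains the lower limit $\xi$, which we may assume is finite. Fix $m$, and let $J=\lfloor W/m\rfloor$. It suffices to show that $\xi\ge\Ex_m(r,\rho;R)$.

\emph{Step 1: condition on a miss.} Let $\mu_W$ be $Q^W$ conditioned on no alarm, so that $\KL(\mu_W\|Q^W)=-\log\Miss(\cO_W)$. Let $\nu_W$ be the law under $\mu_W$ of a uniformly chosen block of length $m$. By (F1) and (F2), along a further subsequence $\nu_W$ converges setwise to some $\nu$ with $\KL(\nu\|Q^m)\le m\xi$. Define
\[
\mathcal V=\{V:V_X=\nu,\ \E_V\sw(U)\le m\rho\},\qquad
F(V,f)=\E_V\bigl[f(U,X)-\log R_Ue^{f(U,\cdot)}\bigr].
\]

\emph{Step 2: each witness fails against some $V\in\mathcal V$.} Fix a witness $f_i$ of order $m$. For large $W$, we have $i\le i_W$. Let $\hat u(X)$ be the lexicographically first minimizer in $T_i$. Let $V_W$ be the law of $(\hat u^{(l)}(X),X^{(l)})$, where $X\sim\mu_W$ and $l$ is uniform on $[J]$. Since no alarm occurs under $\mu_W$,
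\[
\E_{V_W}g_i\le J^{-1}\log\frac1{\omega_i\alpha}\to mr,\qquad \E_{V_W}\sw\le\frac sJ\to m\rho .
\]
The divergence of $V_W$ from $\mathrm{Unif}([K]^m)\otimes Q^m$ is at most $\KL(\nu_W\|Q^m)+m\log K$. By (F2), a subsequence of $V_W$ converges setwise, and its limit $V$ lies in $\mathcal V$. Since $\epsilon_{k,j_i}\to0$, the function $g_i$ converges uniformly to $f_i(u,x)-\log R_ue^{f_i(u,\cdot)}$. Hence $F(V,f_i)\le mr$.

\emph{Step 3: one $V$ works for all witnesses.} Let $\mathcal F$ be the vector space of real functions on $[K]^m\times\mathcal X^m$ that have finite resolution, with the supremum norm. The witnesses of order $m$ are dense in $\mathcal F$. The function $F(V,\cdot)$ is concave and 2-Lipschitz, so Step 2 gives $\sup_{\mathcal F}\inf_{\mathcal V}F\le mr$.

Identify $V\in\mathcal V$ with its conditional probabilities $(V(u\mid\cdot))_u\in L^2(\nu)^{K^m}$. Then $\mathcal V$ is bounded, closed and convex, hence weakly compact. Moreover, $F(\cdot,f)$ is linear and continuous. By (F6), some $V\in\mathcal V$ satisfies $\sup_{\mathcal F}F(V,\cdot)\le mr$. Applying (F3) separately for each $u$, this supremum equals $\sum_uV_U(u)\KL(V_{X|u}\|R_u)$. Thus, $V$ is feasible for $\Ex_m(r,\rho;R)$, and
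\[
\Ex_m(r,\rho;R)\le\KL(\nu\|Q^m)/m\le\xi. \qedhere
\]
\end{proof}

\begin{lemma}[Converse]\label{lem:conv}
Under Assumption~\ref{ass}, suppose that $0\le r'<r$ or $r'=r=0$, and let $\xi>\Ex(r',\rho)$. For all large $W$, every $\phi$ with $\max_{u\in\cU}P_u\phi\le\alpha$ satisfies $Q^W(1-\phi)\ge e^{-W\xi}$.
\end{lemma}

\begin{proof}
Fix $\xi'\in(\Ex(r',\rho),\xi)$. We construct laws $\mu$ of $(U,X)$, not depending on $\phi$, such that $\mu\{U\in\cU\}\to1$ and, in $\mu$-probability,
\begin{equation}\label{eq:lln}
\frac1W\log\frac{d\mu_{X|U}}{dP_U}(X)\le r'+o(1),\qquad
\frac1W\log\frac{d\mu_X}{dQ^W}(X)\le\xi'+o(1).
\end{equation}
When $r'=0$, the construction also has $\mu_{X|U}=P_U$.

\emph{Case $\rho=0$.} By Proposition~\ref{prop:structure}(a), some $(w,\nu_1,\dots,\nu_K)$ is feasible for $\bar h(r')$ with value below $\xi'$. Discard the indices with $w_k=0$, fix the remaining $\nu_k$, and minimize over $w$. This linear program has two constraints besides $w\ge0$. Hence it has a solution supported on at most two indices, say $j$ and $k$. Give the first $\lfloor w_jW\rfloor$ positions label $j$ and law $\nu_j$, and the rest label $k$ and law $\nu_k$, all independently. There is at most $1\le s$ switch, and the law of large numbers gives \eqref{eq:lln}.

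\emph{Case $\rho>0$.} Choose $m\ge2/\rho$ with $\Ex(r',\rho)+\psi(2/m)<\xi'$. By \eqref{eq:modulus}, $\Ex_m(r',\rho-2/m)<\xi'$. Take a feasible $V$ with value below $\xi'$, and concatenate $\lceil W/m\rceil$ independent copies. We regard $\phi$ as a function that ignores the fewer than $m$ extra coordinates. By the law of large numbers, \eqref{eq:lln} holds and $\sw(U)/W\le\rho-1/m+o(1)$ in probability. Thus, $\mu\{U\in\cU\}\to1$.

In both cases, we now change measure twice, with error terms that are uniform in $\phi$. If $r'<r$, apply (F4) given $U$, with $y=W(r+r')/2$. This gives $\mu_X\phi\le e^y\alpha+o(1)\to0$. If $r'=r=0$, then directly $\mu_X\phi\le\alpha+o(1)$. Either way, $\mu_X(1-\phi)\ge c_0$ for some $c_0>0$ and all large $W$. Apply (F4) to $1-\phi$, with $y=W(\xi+\xi')/2$. We obtain $Q^W(1-\phi)\ge e^{-y}(c_0-o(1))\ge e^{-W\xi}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
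(i) By the law of large numbers, there is a sequence $j_W\to\infty$ such that, with probability tending to one,
\[
\max_k\sum_{A\in\cA_{j_W}}|\widehat P_k(A)-P_k(A)|\le1/j_W .
\]
If (i) failed, then for infinitely many $W$ this event would contain a realization with $\Miss(\cO_W)>e^{-W\xi}$. The partitions are nested, so this contradicts Lemma~\ref{lem:ach} with $R_k=P_k$.

(ii) By regularity, some $r'$ allowed in Lemma~\ref{lem:conv} has $\Ex(r',\rho)<\xi$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:compare}}
\begin{proof}
Let $\delta=\min_k\TV(P_k,Q)$. For any point feasible for $\bar h(r)$ with value $\xi$, the triangle, Pinsker and Jensen inequalities give
\[
\delta\le\sum_kw_k\{\TV(\nu_k,P_k)+\TV(\nu_k,Q)\}\le\sqrt{r/2}+\sqrt{\xi/2}.
\]
Hence $\Ex(r,0)\ge(\sqrt2\,\delta-\sqrt r)_+^2$. Since $0\le Z_k\le b_k$, for every $k$ we also have
\[
\sqrt{r_0}+\sqrt{\xi_0}\le\sqrt2\,(QZ_k-P_kZ_k)/b_k\le\sqrt2\,\TV(P_k,Q).
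\]
This proves the first claim.

If $dQ/dP_k\le C$, then $\Delta_k\le QZ_k\le C\,P_kZ_k$. A conformal $p$-value is marginally super-uniform, so $\E[P_kZ_k]\le1$. Thus, $\xi_0=O_{\Prob}(b_k^{-2})$. Finally, $\bar h(0)=\min_k\KL(P_k\|Q)$ by definition.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}}
\begin{proof}
Write $\Lambda=\log(1/\rho)$, $\delta_j=D_j-D_1$ and $d_j=\KL(P_j\|P_1)$, so that $0<d_j<\infty$ for $j\ne1$. Implied constants depend only on the distributions.

At $r=0$, a feasible $V$ has $V_{X|u}=P_u$. Let $w_j$ be the expected fraction of positions with label $j$. By (F5),
\begin{equation}\label{eq:gain}
\frac1m\KL(V_X\|Q^m)=D_1-G,\qquad G=\frac{I(U;X)}m-\sum_{j\ne1}w_j\delta_j .
\end{equation}

For the upper bounds on $\Ex$, we take $m=\lceil2/\rho\rceil$. We use schedules that equal $1$ except on a single run of another label. A concatenation of $J$ independent blocks of this kind has at most $2J\le Jm\rho$ switches. Since $\Ex=\lim_J\Ex_{Jm}$ by Proposition~\ref{prop:structure}(b), each such $V$ gives $\Ex(0,\rho)\le D_1-G$.

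\emph{Unique nearest source, lower bound.} Let $\theta=2\kappa\in[0,1)$, so that $(1-\theta)d_j\le\delta_j$ for every $j\ne1$. Let $V$ be feasible, of any length $m$. We have $I(U;X)\le H(U)$. In addition, (F5) with $\pi=P_1^m$ gives $I(U;X)\le m\sum_{j\ne1}w_jd_j$. Combining these bounds with weights $\theta$ and $1-\theta$ yields
\begin{equation}\label{eq:theta}
G\le\theta H(U)/m .
\end{equation}
If $\kappa=0$, this gives $\Ex(0,\rho)\ge D_1$ for every $\rho$, and Proposition~\ref{prop:structure}(a) gives equality.

Now let $\kappa>0$, $\Lambda\ge2$ and $m\ge\rho^{-2}$. We may assume $G>0$. Put $\bar w=\sum_{j\ne1}w_j$. Then \eqref{eq:gain} and \eqref{eq:entropy} give $\bar w\min_{j\ne1}\delta_j\le H(U)/m=O(\rho\Lambda)$, so $\bar w=O(\rho\Lambda)$.

We bound $H(U)$ by its cross-entropy with the following Markov chain. The chain starts uniformly. It leaves label $1$ with probability $\rho$, and leaves any other label with probability $1/\Lambda$. On leaving, it moves to a uniformly chosen different label. A schedule departs from label $1$ at most $(\sw(u)+1)/2$ times, because it must return between two departures. Using $-\log(1-x)\le2x$ for $x\le1/2$, we get
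\[
H(U)\le\log K+\frac{m\rho+1}2\Lambda+m\rho\log(K\Lambda)+2m\rho+\frac{2m\bar w}\Lambda .
\]
Thus, $H(U)/m\le\rho\Lambda/2+O(\rho\log\Lambda)$. By \eqref{eq:theta},
\[
\Ex(0,\rho)\ge\Ex_m(0,\rho)\ge D_1-\kappa\rho\Lambda-O(\rho\log\Lambda).
\]

\emph{Unique nearest source, upper bound.} Let $\kappa>0$, and choose $j$ with $\theta=1-\delta_j/d_j$. In a block of length $m=\lceil2/\rho\rceil$, mark $N=\lfloor m/\ell\rfloor$ disjoint slots of length $\ell=\lceil\Lambda/d_j\rceil$. Then $\log N=\Lambda-O(\log\Lambda)$. Give label $j$ to one uniformly chosen slot.

Let $Y_i$ be the product of $(dP_j/dP_1)(X_t)$ over slot $i$. By symmetry, we may condition on slot $1$ being chosen. Then the $Y_i$ with $i\ge2$ are independent of $Y_1$ and have mean one. Jensen's inequality gives
\[
I(U;X)=\E\log\frac{Y_1}{N^{-1}\sum_iY_i}\ge\E\log\frac{Y_1}{Y_1/N+1}\ge\E\min\{\log N,\log Y_1\}-\log2 .
\]
The variable $\log Y_1$ has mean $\ell d_j\ge\Lambda$ and variance $O(\Lambda)$. Hence $I(U;X)\ge\Lambda-O(\sqrt\Lambda)$, and
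\[
mG=I(U;X)-\ell\delta_j\ge\theta\Lambda-O(\sqrt\Lambda).
\]
Since $1/m=\rho/2+O(\rho^2)$, we obtain $G\ge\kappa\rho\Lambda-O(\rho\sqrt\Lambda)$.

\emph{Tied nearest sources.} Suppose $D_2=D_1$. Proposition~\ref{prop:structure}(a) gives $\Ex(0,\rho)\ge D_1-\rho\Lambda-O(\rho)$.

For the upper bound, fix a set whose probabilities under $P_1$ and $P_2$ differ. By Hoeffding's inequality, there is a constant $C$ such that $\ell=\lceil C\Lambda\rceil$ observations distinguish $P_1$ from $P_2$ with error at most $\rho^2$. In a block of length $m=\lceil2/\rho\rceil$, mark $2N$ consecutive slots of length $\ell$, where $N=\lfloor m/(2\ell)\rfloor$. Let a run of label $2$ begin at a uniform slot among the first $N$. Let it end at an independent uniform slot among the last $N$. Then $H(U)=2\log N=2\Lambda-O(\log\Lambda)$.

Testing each slot recovers $U$ with error at most $2N\rho^2=O(\rho)$. By Fano's inequality, $H(U\mid X)=O(1)$. Since $\delta_2=0$, we conclude that $G=I(U;X)/m=\rho\Lambda-O(\rho\log\Lambda)$.
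\end{proof}

\subsection{Proof of Theorem~\ref{thm:avg}}
\begin{proof}
\emph{Achievability.} Pass to a subsequence along which $-W^{-1}\log\E\,\Miss(\cO)$ converges to its lower limit $\xi$, which we may assume is finite. Choose $j_W\to\infty$ so slowly that $|\cA_{j_W}|\log W=o(W)$. The calibration counts on $\cA_{j_W}$ take at most $\prod_k(n_k+1)^{|\cA_{j_W}|}=e^{o(W)}$ values. Hence there are a count vector $y$ and a realization $\cO_W$ with these counts such that
\[
\Prob\{\text{counts}=y\}\,\Miss(\cO_W)\ge e^{-W\xi-o(W)} .
\]
Define $R_k^W=\sum_A\widehat P_k(A)P_k(\cdot\mid A)$, where the sum is over the occupied cells of $\cA_{j_W}$. The multinomial bound gives $\Prob\{\text{counts}=y\}\le\exp\{-\sum_kn_k\KL(R_k^W\|P_k)\}$. Thus,
\[
\sum_k\frac{n_k}W\KL(R_k^W\|P_k)-\frac1W\log\Miss(\cO_W)\le\xi+o(1).
\]
Since every $\lambda_k>0$, (F2) gives a subsequence along which each $R_k^W$ converges setwise to some $R_k$. For a fixed cell $A$, eventually $\widehat P_k(A)=R_k^W(A)$, so Lemma~\ref{lem:ach} applies. Together with lower semicontinuity, it gives
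\[
\xi\ge\sum_k\lambda_k\KL(R_k\|P_k)+\Ex(r,\rho;R)\ge\Ex^\lambda(r,\rho).
\]

\emph{Converse.} Assume $\Ex^\lambda(r,\rho)<\infty$, and let $\epsilon>0$. By regularity, there are an $r'$ allowed in Lemma~\ref{lem:conv} and a tuple $R$ such that
\[
C_R+\Ex(r',\rho;R)\le\Ex^\lambda(r,\rho)+\epsilon,\qquad C_R=\sum_k\lambda_k\KL(R_k\|P_k).
\]
For a valid detector, consider the event
\[
\mathcal G=\Bigl\{\cO:\max_{u\in\cU}R_u\phi(\cO,\cdot)\le\alpha\Bigr\}.
\]
By \eqref{eq:valid}, $\mathcal G$ has probability at least $1-\beta$ when the calibration data are drawn from $R$. By (F4) and the law of large numbers, its probability under $P_1,\dots,P_K$ is at least $(1-\beta-o(1))e^{-W(C_R+\epsilon)}$. On $\mathcal G$, Lemma~\ref{lem:conv} with known sources $R$ gives $\Miss(\cO)\ge e^{-W(\Ex(r',\rho;R)+\epsilon)}$ for all large $W$. Multiplying the two bounds,
\[
\limsup-W^{-1}\log\E\,\Miss(\cO)\le\Ex^\lambda(r,\rho)+3\epsilon .
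\]
Let $\epsilon\downarrow0$.
\end{proof}

\end{document}
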